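# On Testing Submodularity over Multisets of Four or More Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest guarantees for multiset selection assume a submodular or DR-submodular objective. This paper asks whether that assumption can be checked with few evaluations. For $n$ items of capacity $c$, a tester must distinguish submodular functions from functions that need a constant fraction of their values changed to become submodular. For two items, $O(\log^2 c)$ queries are known to suffice, and the case of more items was left open in 2003. We prove that for every fixed $n\ge4$, any tester needs $\Omega(c^{\lfloor (n-1)/3\rfloor/3})$ queries. The bound holds for adaptive testers with two-sided error, at distance $1/4000$. It applies equally to DR-submodularity, and it holds when the objective is promised to be monotone. For $n\ge4$ and $c\ge(36n)^2$, the query complexity is therefore $c^{\Theta(n)}$. The case $n=3$ remains open.

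## Introduction

In multiset selection, each of $n$ items can be chosen up to $c$ times, and a monotone objective $f$ is to be maximized under a size constraint. A standard example is the allocation of a budget among marketing channels (Alon, Gamzu, and Tennenholtz 2012; Soma et al. 2014). Capacities can be very large even when there are few items, which has motivated algorithms whose runtime is polynomial in $\log c$ (Soma and Yoshida 2016).

The guarantees of these algorithms depend on the structure of $f$. Qian et al. (2018) expressed this dependence through a submodularity ratio $\alpha_f$ and a DR-submodularity ratio $\beta_f$, which equal 1 exactly when $f$ has the corresponding property. They also characterized submodularity by comparisons of marginal gains, each involving four values of $f$. They bounded the ratios for budget allocation using the formula of the objective. When $f$ is available only through evaluations, one would like to check a few such comparisons instead.

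Property testing makes this question precise. For $n=2$, Parnas, Ron, and Rubinfeld (2003) gave a tester that uses $O(\epsilon^{-1}\log^2c)$ queries to distinguish submodular functions from those that are $\epsilon$-far from submodular. They left higher dimensions open. For fixed $n$ and $\epsilon$, the general tester of Ben-Eliezer (2019) for local properties of arrays uses $O(c^{n-1})$ queries. The lower bounds that we know of for fixed $n$ come from monotonicity testing (Fischer 2004) and are logarithmic in $c$, which leaves an exponential gap.

For set functions ($c=1$), Seshadhri and Vondrák (2014) gave a tester with $(1/\epsilon)^{O(\sqrt n\log n)}$ queries, which is subpolynomial in the size of the domain. See also (Palit and Yoshida 2026) for recent work on testing submodularity. For the different property of convexity on grids, Belovs, Blais, and Bommireddi (2020) proved polynomial lower bounds against non-adaptive testers.

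This paper rules out polylogarithmic testers in every fixed dimension $n\ge4$. The contributions are the following.

- We encode any system of inequalities $a(x,z)+b(y,z)+d(x,y)\ge0$ by one function, which is submodular exactly when all of them hold (i.e., **Lemma 3**). Four coordinates suffice. A failed inequality spoils just one unit square, but repairing it requires changes along a whole ray (i.e., **Lemma 4**).
- For $n\ge4$ and distance $1/4000$, we prove a lower bound of $\lfloor h^{r/3}/5\rfloor$ queries, where $r=\lfloor(n-1)/3\rfloor$ and $h=\lfloor(c+1)/(18n)\rfloor$ (i.e., **Theorem 1**). It holds for adaptive testers with two-sided error, even if they only have to accept monotone DR-submodular functions.
- When $n\ge4$ and $c\ge(36n)^2$, a tester for either property must therefore read a fixed power of the whole domain (i.e., **Corollary 1**).

The next section defines the problem. The construction and its analysis follow, and the last section lists what remains open.

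## Preliminaries

**Submodularity.** A *grid* is a product of finite integer intervals. The multisets of $n$ items with capacity $c$ form the grid $\{0,\dots,c\}^n$. Let $\boldsymbol p\wedge\boldsymbol q$ and $\boldsymbol p\vee\boldsymbol q$ be the coordinate-wise minimum and maximum, and let $\boldsymbol\chi_k$ be the unit vector of coordinate $k$. We write $\Delta_kf(\boldsymbol p)=f(\boldsymbol p+\boldsymbol\chi_k)-f(\boldsymbol p)$. Differences are taken only where all the points involved lie in the grid.

**Definition 1** (Submodular and DR-Submodular). *A real function $f$ on a grid is submodular if $f(\boldsymbol p)+f(\boldsymbol q)\ge f(\boldsymbol p\wedge\boldsymbol q)+f(\boldsymbol p\vee\boldsymbol q)$ for all $\boldsymbol p,\boldsymbol q$. It is DR-submodular if $\Delta_kf(\boldsymbol p)\ge\Delta_kf(\boldsymbol q)$ for all $k$ and all $\boldsymbol p\le\boldsymbol q$.*

We use the following known characterization.

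**Lemma 1.** *(Topkis 1978; Qian et al. 2018) For a function $f$ on a grid, the following are equivalent:*

1. *$f$ is submodular;*
2. *$\Delta_kf(\boldsymbol p)\ge\Delta_kf(\boldsymbol q)$ whenever $\boldsymbol p\le\boldsymbol q$ and $p_k=q_k$;*
3. *$\Delta_k\Delta_lf\le0$ everywhere, for all $k\ne l$.*

By telescoping, $f$ is DR-submodular if and only if the third condition also holds for $k=l$. Adding a function of a single coordinate does not affect submodularity.

**The Testing Problem.** A function is *$\epsilon$-far* from a class if it differs from every real-valued member of the class on at least an $\epsilon$ fraction of the domain.

**Definition 2** (Tester). *An $\epsilon$-tester for a class is a randomized algorithm that queries values of $f$. It accepts with probability at least $2/3$ if $f$ is in the class, and rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from it. Each query may depend on the earlier answers.*

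## The Proposed Construction

The construction has three steps. We encode a system of inequalities by a function on a grid, choose a system whose violations are hard to find, and transfer the function to multisets.

**The Encoding.** Let $r,w\ge1$ and $W=\{0,\dots,w-1\}^r$. Let $a,b,d:W\times W\to\mathbb Z$ be weight functions, bounded in absolute value by an integer $A$.

We use a grid $G$ with $3r+1$ coordinates. A point is specified by $\boldsymbol x,\boldsymbol y,\boldsymbol z\in W$, by $i,j\in\{0,1,2\}$, and by $t\in\{0,1\}$.

- Its three *inner* coordinates are $t$, $u=3x_1+i$ and $v=3y_1+j$.
- Its $3r-2$ *outer* coordinates are $x_2,\dots,x_r$, $y_2,\dots,y_r$ and $z_1,\dots,z_r$.

The 18 points that share $(\boldsymbol x,\boldsymbol y,\boldsymbol z)$ form a *block*. Increasing $u$ at $i=2$, or $v$ at $j=2$, leads to the next block. For $r=1$, the coordinates are just $t,u,v,z_1$.

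Put

$$X=\sum_{k=2}^r x_k,\qquad Y=\sum_{k=2}^r y_k,\qquad Z=\sum_{k=1}^r z_k,$$

$$\bar u=2x_1+\min\{i,1\},\qquad \bar v=2y_1+\max\{j-1,0\}.$$

Thus $\Delta_u\bar u$ is 0 when $i=1$ and 1 otherwise, and $\Delta_v\bar v$ is 0 when $j=0$ and 1 otherwise. Let $\kappa=1$ if $(i,j)=(0,2)$, and $\kappa=0$ otherwise.

Two more functions, $\psi$ and $\delta$, are given by the following table. Here $a,b,d$ stand for $a(\boldsymbol x,\boldsymbol z)$, $b(\boldsymbol y,\boldsymbol z)$, $d(\boldsymbol x,\boldsymbol y)$.

| $(\psi,\delta)$ | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| $j=0$ | $(0,\ d)$ | $(2,\ -a-b)$ | $(1,\ -b)$ |
| $j=1$ | $(1,\ b+d)$ | $(3,\ -a)$ | $(2,\ 0)$ |
| $j=2$ | $(1,\ b+d)$ | $(1,\ -a)$ | $(0,\ 0)$ |

**Definition 3** (Encoding). *Let $M=20(A+rw)$ and $\varphi=10u+4v-4\kappa+t\psi$. The encoding of $(a,b,d)$ is the function $f:G\to\mathbb Z$ given by*

$$
\begin{aligned}
f={}&-M^3\,\bar u\,\bar v\;-\;M^2\,t\,(u+2v+\kappa)\\
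&-M\Big(X(t+u+\bar v)+Y(t+\bar u+v)+Z\varphi+(X+Y+Z)^2\Big)+t\delta .
\end{aligned}\tag{1}
$$

The weights enter only through the last term. The large terms make most submodularity inequalities strict. They also leave certain marginal gains exactly constant in $\boldsymbol x$, $\boldsymbol y$ or $\boldsymbol z$, which will prevent local repairs.

**The Hard Weights.** Let $w=mh$ and $N=h^r$, where $m\ge3$ and $h\ge1$ are integers. Partition $W$ into $m^r$ *boxes* of $N$ points each, according to the index $\lfloor\boldsymbol x/h\rfloor\in\{0,\dots,m-1\}^r$.

Choose three uniformly random bijections $\pi_1,\pi_2,\pi_3:\{0,\dots,h-1\}^r\to\{0,\dots,N-1\}$. Choose uniformly random signs $\eta(k,l)\in\{-1,1\}$ for $|k|<N$ and $0\le l<N$. All these choices are independent. The *labels* of a block are

$$\lambda_1=\pi_1(\boldsymbol x\bmod h),\qquad\lambda_2=\pi_2(\boldsymbol y\bmod h),\qquad\lambda_3=\pi_3(\boldsymbol z\bmod h).$$

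Under each of the three labelings, every box contains every label exactly once.

**Definition 4** (Hard Weights). *For $\sigma\in\{-1,1\}$, let*

$$
\begin{aligned}
a(\boldsymbol x,\boldsymbol z)&=2\lambda_3^2-4\lambda_1\lambda_3,\\
b(\boldsymbol y,\boldsymbol z)&=-4\lambda_2\lambda_3+\sigma\,\eta(\lambda_3-\lambda_2,\lambda_2),\\
d(\boldsymbol x,\boldsymbol y)&=2(\lambda_1+\lambda_2)^2+\eta(\lambda_1,\lambda_2).
\end{aligned}
$$

*Let $f_\sigma$ be their encoding, with $A=8N^2$.*

These weights satisfy

$$a+b+d=2(\lambda_1+\lambda_2-\lambda_3)^2+\eta(\lambda_1,\lambda_2)+\sigma\,\eta(\lambda_3-\lambda_2,\lambda_2).\tag{2}$$

Squaring a linear equation to obtain weights on pairs is a known device; see, e.g., (Abboud, Lewi, and Williams 2014). Hidden edge-disjoint violating triangles also appear in lower bounds for testing metrics (Bao, Kannan, and Waingarten 2025).

**From the Grid to Multisets.** Given $n\ge4$ and $c+1\ge18n$, set

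$$r=\Big\lfloor\frac{n-1}3\Big\rfloor,\qquad h=\Big\lfloor\frac{c+1}{18n}\Big\rfloor,\qquad m=\Big\lfloor\frac{c+1}{3h}\Big\rfloor.\tag{3}$$

Then $m\ge6n$ and $3w\le c+1$. Assign one item to each coordinate of $G$, and ignore the remaining $n-1-3r$ items. Define $\rho:\{0,\dots,c\}^n\to G$ by converting the multiplicity $s$ of each assigned item as follows:

- for $t$, use 0 if $s<w$ and 1 otherwise;
- for $u$ and $v$, use $\min\{s,3w-1\}$;
- for an outer coordinate, use $\min\{\lfloor s/3\rfloor,w-1\}$.

Let $B$ be the maximum of $|f_\sigma|$ over all points, both values of $\sigma$ and all random choices. It depends only on $n$ and $c$. The final objective is

$$F_\sigma(\boldsymbol s)=f_\sigma(\rho(\boldsymbol s))+2B\sum_{k=1}^n s_k(2c+1-s_k).\tag{4}$$

## Theoretical Analysis

We first determine when an encoding is submodular, and then bound its distance to submodularity when it is not. Finally, we show that few queries reveal almost nothing about $\sigma$.

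### Submodularity of the Encoding

**Lemma 2.** *Every encoding $f$ has the following properties.*

1. *At points with $j=0$, $\Delta_vf$ does not depend on $\boldsymbol x$ or $i$.*
2. *At points with $i=1$, $\Delta_uf$ does not depend on $\boldsymbol y$ or $j$.*
3. *At points with $(i,j)=(0,1)$, $\Delta_vf$ does not depend on $\boldsymbol z$.*
4. *At points with $(i,j)=(0,0)$ or $(2,2)$, $\Delta_tf$ does not depend on $\boldsymbol z$.*

*Proof.* Each of these differences is taken inside one block. By Eq. (1) and the table,

$$
\begin{aligned}
j=0:&\quad\Delta_vf=-2M^2t-M\big(Y+(4+t)Z\big)+t\,b(\boldsymbol y,\boldsymbol z),\\
i=1:&\quad\Delta_uf=-M^2t-M\big(X+(10-t)Z\big)+t\,a(\boldsymbol x,\boldsymbol z),\\
(i,j)=(0,1):&\quad\Delta_vf=-M^3\bar u-3M^2t-M(X+Y),\\
(i,j)=(0,0):&\quad\Delta_tf=-M^2(u+2v)-M(X+Y)+d(\boldsymbol x,\boldsymbol y),\\
(i,j)=(2,2):&\quad\Delta_tf=-M^2(u+2v)-M(X+Y).
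\end{aligned}
$$

The four claims follow. □

**Lemma 3.** *For every encoding $f$ and every block, at the point with $t=0$ and $(i,j)=(0,2)$,*

$$\Delta_t\Delta_uf=-\big(a(\boldsymbol x,\boldsymbol z)+b(\boldsymbol y,\boldsymbol z)+d(\boldsymbol x,\boldsymbol y)\big).\tag{5}$$

*All other mixed differences $\Delta_k\Delta_lf$ with $k\ne l$ are nonpositive. Hence $f$ is submodular if and only if $a+b+d\ge0$ in every block.*

*Proof.* We have $M\ge20$, $0\le Z\le M/20$, $0\le\psi\le3$ and $|\delta|\le2A\le M/10$. So any mixed difference of $t\delta$ has absolute value less than $M/2$. We go through all pairs of coordinates.

**[$t$ with $u$ or $v$]** We have

$$\Delta_tf=-M^2(u+2v+\kappa)-M(X+Y+Z\psi)+\delta .$$

A step in $u$ or $v$ increases $u+2v+\kappa$ by at least 1, except for the $u$-step at $(i,j)=(0,2)$. For every other step, the mixed difference is at most $-M^2+3MZ+M/2<0$. On the exceptional step, $u+2v+\kappa$ and $\psi$ are unchanged, and $\delta$ goes from $b+d$ to $-a$. This gives Eq. (5).

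**[$u$ with $v$]** If $j=0$ or $i=1$, the mixed difference is zero by parts 1 and 2 of Lemma 2. Otherwise $\Delta_u\Delta_v(\bar u\bar v)=1$, while $|\Delta_u\Delta_v\kappa|\le1$ and $|\Delta_u\Delta_v\varphi|\le4+6$. Hence

$$\Delta_u\Delta_vf\le-M^3+M^2+10MZ+M/2<0 .$$

**[An inner coordinate $k$ with an outer coordinate]** Apart from the contribution of $t\delta$, the mixed difference is $-M\Delta_k\theta$. Here $\theta$ is the factor multiplying $X$, $Y$ or $Z$ in Eq. (1), according to the outer coordinate. So the mixed difference is negative whenever $\Delta_k\theta\ge1$.

- For $\theta=t+u+\bar v$, the only exception is $k=v$ with $j=0$.
- For $\theta=t+\bar u+v$, the only exception is $k=u$ with $i=1$.
- For $\theta=\varphi$, we always have $\Delta_u\varphi\ge10-4-3$. Next, $\Delta_v\varphi\ge4-3$ unless $\Delta_v\kappa=1$, which happens only at $(i,j)=(0,1)$. Finally, $\Delta_t\varphi=\psi\ge1$ unless $(i,j)$ is $(0,0)$ or $(2,2)$.

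These exceptions are exactly the four cases of Lemma 2, and in each of them the mixed difference is zero.

**[Two outer coordinates]** Only $(X+Y+Z)^2$ and $t\delta$ contribute, so the mixed difference is at most $-2M+M/2<0$.

The last assertion follows from Lemma 1. □

### Distance to Submodularity

An *edge* is a pair $e=(\boldsymbol p,\boldsymbol p+\boldsymbol\chi_k)$, and $g[e]=\Delta_kg(\boldsymbol p)$ is the gain of a function $g$ along it. In each block, consider the path

$$(i,j):\quad(0,0)\to(0,1)\to(0,2)\to(1,2)\to(2,2).$$

For $t\in\{0,1\}$, let $e^t_1,\dots,e^t_4$ be its four edges at that value of $t$. Let $e_{\rm start}$ and $e_{\rm end}$ be the edges in direction $t$ at $(0,0)$ and $(2,2)$. All these edges except $e^0_3$ and $e^1_3$ are called *witness edges*. Each of the eight types has a sign and a *free variable*:

| Free variable | Positive type | Negative type |
|---|---|---|
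| $\boldsymbol x$ | $e_1^1$ | $e_1^0$ |
| $\boldsymbol y$ | $e_4^1$ | $e_4^0$ |
| $\boldsymbol z$ | $e_2^1$ | $e_2^0$ |
| $\boldsymbol z$ | $e_{\rm start}$ | $e_{\rm end}$ |

A *translate* of a witness edge is an edge of the same type, obtained by changing only the free variable. The variable may only decrease coordinate-wise for a positive type, and only increase coordinate-wise for a negative type.

The next lemma shows that any eight translates, one of each type, certify a violation in the original block. They form a path certificate in the spirit of Seshadhri and Vondrák (2014).

**Lemma 4.** *Let $f$ be an encoding, and let $g:G\to\mathbb R$ be submodular. Every block with $a+b+d<0$ has a witness edge such that each of its translates contains a point where $g\ne f$.*

*Proof.* Suppose not. Then each witness edge $e$ of the block has a translate $e'$ on which $g$ and $f$ agree. By Lemma 2,

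$$g[e']=f[e']=f[e].$$

Translation does not change the coordinate in whose direction the edge points. Lemma 1 therefore gives $g[e]\le g[e']$ for positive types and $g[e]\ge g[e']$ for negative types. Thus

$$\sum_e{\rm sign}(e)\,g[e]\le\sum_e{\rm sign}(e)\,f[e],\tag{6}$$

where the sums run over the eight witness edges.

For any function $H$ on $G$, there are two ways to go from $(t,i,j)=(0,0,0)$ to $(1,2,2)$ along our edges, so

$$H[e_{\rm start}]+\sum_{k=1}^4H[e^1_k]=\sum_{k=1}^4H[e^0_k]+H[e_{\rm end}].$$

Equivalently, $\sum_e{\rm sign}(e)H[e]=H[e_3^0]-H[e_3^1]$. For $H=g$ this is nonnegative, by submodularity. For $H=f$ it equals $a+b+d<0$, by Eq. (5). This contradicts Eq. (6). □

**Lemma 5.** *Let $n\ge4$ and $c+1\ge18n$. Both $F_{-1}$ and $F_{+1}$ are always monotone and vanish at $\boldsymbol 0$. The function $F_{-1}$ is always DR-submodular. With probability at least $1-8/N^2$, the function $F_{+1}$ is $(1/4000)$-far from submodular.*

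*Proof.* **[Part I]** Both terms of Eq. (4) vanish at $\boldsymbol 0$. In each coordinate, the second term has first differences at least $4B$ and second differences equal to $-4B$. The first term has first differences at least $-2B$ and second differences at most $4B$. Hence $F_\sigma$ is monotone, and $\Delta_k\Delta_kF_\sigma\le0$ for every $k$.

Let $\sigma=-1$. The right side of Eq. (2) is zero if $\lambda_1+\lambda_2=\lambda_3$, and at least $2-1-1=0$ otherwise. So $f_{-1}$ is submodular by Lemma 3. The map $\rho$ commutes with $\wedge$ and $\vee$, so $F_{-1}$ is submodular as well. Together with $\Delta_k\Delta_kF_{-1}\le0$, this makes it DR-submodular.

**[Part II]** Let $\sigma=+1$. We first bound the distance on $G$.

Call a triple of labels *bad* if $\lambda_1+\lambda_2=\lambda_3$ and $\eta(\lambda_1,\lambda_2)=-1$. By Eq. (2), a block with a bad triple has $a+b+d=-2$. There are $T=N(N+1)/2$ triples with $\lambda_1+\lambda_2=\lambda_3$, and each is bad independently with probability $1/2$. By Chebyshev's inequality, at least $T/4\ge N^2/8$ of them are bad, except with probability at most $4/T\le8/N^2$. Assume from now on that this event holds.

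Call a box *interior* if its index lies in $\{1,\dots,m-2\}^r$. For each bad triple and each choice of three interior boxes, exactly one block has those labels and has $\boldsymbol x,\boldsymbol y,\boldsymbol z$ in those boxes. This gives at least $N^2(m-2)^{3r}/8$ blocks.

Let $g:G\to\mathbb R$ be submodular. Lemma 4 selects a witness edge in each of these blocks. Keep only the blocks whose selected edge has the most frequent type. At least $N^2(m-2)^{3r}/64$ blocks remain.

For each remaining block, let the free variable range over the diagonally adjacent box. Its index is lower by one in every coordinate for a positive type, and higher by one for a negative type. This gives $N$ translates, each containing a point where $g\ne f_{+1}$.

All the translates obtained in this way lie in different blocks. Indeed, the block of a translate determines two of the three variables of the original block. It also determines the box of the third, and the equation $\lambda_1+\lambda_2=\lambda_3$ determines its label. So it determines the original block. Consequently, $g$ and $f_{+1}$ differ on at least

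$$D=\frac{N^3(m-2)^{3r}}{64}=\frac{\big(h(m-2)\big)^{3r}}{64}$$

points of $G$.

**[Part III]** Suppose that a submodular function on $\{0,\dots,c\}^n$ differs from $F_{+1}$ on $D'$ points. Subtracting the second term of Eq. (4) gives a submodular function $g'$ that differs from $f_{+1}\circ\rho$ on $D'$ points.

For each coordinate of $G$ and each of its values, choose uniformly one multiplicity that $\rho$ converts to this value. Also choose a uniform multiplicity for each ignored item. Make all these choices independently. The chosen points form a sublattice isomorphic to $G$, on which $g'$ is submodular. By Part II, this sublattice always contains at least $D$ points of disagreement.

Each value of $t$ has at least $w$ preimages, and each value of an outer coordinate has at least 3. So a fixed multiset lies in the sublattice with probability at most $1/P$, where

$$P=w\cdot3^{3r-2}(c+1)^{n-1-3r}.$$

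Taking expectations gives $D'\ge DP$.

By Eq. (3), $3h(m-2)>c+1-9h\ge(c+1)(1-\frac1{2n})$. Using $w\ge h(m-2)$ and $3r+1\le n$, we get

$$\frac{D'}{(c+1)^n}\ge\frac1{64\cdot27}\left(\frac{3h(m-2)}{c+1}\right)^{3r+1}\ge\frac1{1728}\Big(1-\frac1{2n}\Big)^n\ge\frac1{3456}>\frac1{4000}.$$

This completes the proof. □

### Query Lower Bound

**Lemma 6.** *For any algorithm that makes at most $q<N$ adaptive queries, the probabilities of accepting the random functions $F_{-1}$ and $F_{+1}$ differ by at most $3q^3/(N-q)$.*

*Proof.* By averaging, it suffices to consider deterministic algorithms. We strengthen the oracle so that, on query $\boldsymbol s$, it returns

$$\lambda_1,\quad\lambda_2,\quad\lambda_3,\quad\eta(\lambda_1,\lambda_2),\quad\sigma\,\eta(\lambda_3-\lambda_2,\lambda_2)$$

for the block of $\rho(\boldsymbol s)$. These five numbers and $\boldsymbol s$ determine $F_\sigma(\boldsymbol s)$, by a formula that does not involve $\sigma$.

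Let $L_1,L_2,L_3$ be the sets of labels of each kind that occur in a transcript. Call the transcript *clean* if there are no $l_1\in L_1$, $l_2\in L_2$ and $l_3\in L_3$ with $l_1+l_2=l_3$.

We claim that a clean transcript has the same probability for both values of $\sigma$. A transcript of the algorithm occurs exactly when the random choices agree with its answers. The answers prescribe:

- some values of $\pi_1,\pi_2,\pi_3$;
- the values of $\eta$ on a set $I\subseteq L_1\times L_2$;
- the values of $\sigma\eta$ on a set $I'\subseteq\{(l_3-l_2,l_2):l_2\in L_2,\ l_3\in L_3\}$.

For a clean transcript, $I$ and $I'$ are disjoint. Negating $\eta$ on $I'$ preserves the distribution of the random choices and exchanges the two events for $\sigma=\pm1$. This proves the claim.

It remains to bound the probability that the transcript is not clean. Reveal the labels one at a time. Conditioned on the history, each newly revealed value of a bijection is uniform among at least $N-q$ unused labels. At most $q^2$ of these complete an equation $l_1+l_2=l_3$ with labels already seen. At most $3q$ labels are revealed, so the probability is at most $3q^3/(N-q)$ for either $\sigma$.

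The two acceptance probabilities can differ only through transcripts that are not clean, which gives the bound. □

**Theorem 1.** *Let $n\ge4$, $c\ge1$, $r=\lfloor(n-1)/3\rfloor$ and $h=\lfloor(c+1)/(18n)\rfloor$. Consider an adaptive randomized algorithm that queries a monotone function $F:\{0,\dots,c\}^n\to\mathbb Z_+$ with $F(\boldsymbol 0)=0$. Suppose that it accepts with probability at least $2/3$ when $F$ is DR-submodular, and rejects with probability at least $2/3$ when $F$ is $(1/4000)$-far from submodular. Then its worst-case number of queries is at least*

$$\big\lfloor h^{r/3}/5\big\rfloor .$$

*Proof.* Let $N=h^r$. If $N<125$, the bound is zero. Otherwise $h\ge1$ and the construction applies. Suppose that the algorithm makes at most $q\le N^{1/3}/5$ queries.

By Lemma 5, it accepts $F_{-1}$ with probability at least $2/3$, and accepts $F_{+1}$ with probability at most $1/3+8/N^2$. These probabilities differ by more than $0.3$.

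Since $q\le N/2$, Lemma 6 bounds the same difference by $6q^3/N\le6/125$. This is a contradiction. □

### Consequences of the Lower Bound

Every DR-submodular function is submodular. Hence Theorem 1 applies to testers for either class, with or without a monotonicity requirement.

**Corollary 1.** *Let $n\ge4$ and $0<\epsilon\le1/4000$. Any $\epsilon$-tester for submodularity or for DR-submodularity on $\{0,\dots,c\}^n$ needs*

1. *$\Omega(c^{\lfloor(n-1)/3\rfloor/3})$ queries, when $n$ is fixed and $c\to\infty$;*
2. *at least $\lfloor2^{n/18}/5\rfloor$ queries, when $c\ge36n$;*
3. *at least $\lfloor(c+1)^{n/36}/5\rfloor$ queries, when $c\ge(36n)^2$.*

*Proof.* The first claim is immediate from Theorem 1. For the others, note that $r\ge n/6$ for all $n\ge4$. If $c\ge36n$, then $h\ge2$. If $c\ge(36n)^2$, then $h\ge(c+1)/(36n)\ge\sqrt{c+1}$. □

Reading the whole function takes $(c+1)^n$ queries, so the third bound is tight up to a constant factor in the exponent. The second bound shows that the subexponential query bound for set functions cannot extend to capacities $c\ge36n$.

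**Remark 1.** *For monotone $F$, the conditions $\alpha_F=1$ and $\beta_F=1$ of Qian et al. (2018) are equivalent to submodularity and DR-submodularity, respectively. Corollary 1 thus applies to testing either condition. It makes no claim about the relaxed task of distinguishing submodular functions from functions far from having ratio at least, say, $1/2$.*

**Remark 2.** *The hardness does not come from high precision. By Eqs. (1), (3) and (4), the hard objectives take integer values with $O(n\log c)$ bits.*

## Conclusion

This paper shows that submodularity over multisets of four or more items cannot be tested with a number of queries polylogarithmic in the capacity. For each fixed $n\ge4$ and a sufficiently small constant distance, a power of the capacity is necessary, and its exponent grows linearly with $n$. Two questions remain. The encoding needs four coordinates, so the case $n=3$ is unresolved. For fixed $n\ge4$, the exact exponent lies between $\lfloor(n-1)/3\rfloor/3$ and $n-1$.
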